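# The Long-Run Price of Learning in Risk-Sensitive Inhibitory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unfamiliar surroundings, people must restrain themselves while they are still finding out what is dangerous. A safety filter for a fixed, unknown system faces the same task. We determine how much entropic risk this entails in the long run, for bounded costs and the worst initial state. We give a necessary and sufficient condition for one adaptive policy to meet prescribed risk levels, continuous in the model, on all candidate models. It covers finitely many arbitrary models, compact families of finite Markov decision processes, and families of nonlinear systems with additive Gaussian noise that are compact in the supremum norm. The condition involves only known-model problems for geometric means of the transition kernels, and it yields the optimal long-run value of Bayesian risk-sensitive dual control. With $S$ states and $A$ inputs, a fixed risk level can be met without a model whenever it can be met with the model at $S(A-1)+1$ times the risk aversion. This factor is sharp for $S,A\ge2$. Finally, a filter with a tabular risk-neutral critic, learned online, attains the factor $SA$ for every nominal policy, up to an excess risk of $O(\sqrt K)$ over $K$ steps.

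## I. Introduction

Holding back a habitual response takes some knowledge of its consequences, and that knowledge comes from experience. Experience can mislead: a run of bad luck may discredit the one response that is safe. Such runs barely affect averages, but they can dominate the judgment of a risk-averse agent.

In control, a nominal input is held back by a safety filter, often built from a learned value function [2], [3]. Lederer, Noorani, Baras and Hirche [1] made this inhibition risk-sensitive. They apply the entropic risk operator to both the process noise and a distribution over unknown dynamics, and they obtain the value function by risk-neutral reinforcement learning (RL). Their guarantee concerns one transition, averaged over the model distribution. A real system, however, stays the same at every step, so model errors persist and can be learned. Capone et al. [4] exploit this when a valid barrier function is given. Two questions remain. What is the least risk that any controller can achieve on a fixed unknown system? Can a risk-neutral critic come close?

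For a known model, long-run entropic risk is an eigenvalue problem [5]. An unknown model can be included in an information state [6], [7], which gives a dynamic program over beliefs but no formula for its long-run value. Risk-sensitive adaptive control and RL [8]–[10] assess the policies that a learner produces, whereas we assess the total cost incurred while learning. The distinction matters, because optimized bandit algorithms have heavy regret tails [11]. Exact minimax adaptive controllers are known for particular linear families with worst-case disturbances [12], [13]. Universal strategies for exponential moments have been studied for uncontrolled sources [14]. The decision-estimation coefficient [15] bounds expected regret by trading cost against information, with upper and lower bounds that differ in general. To our knowledge, the attainable entropic risks of adaptive control have not been characterized.

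We answer both questions for bounded costs through the following contributions.

- **An exact condition.** For three broad model classes, we characterize the continuous long-run risk levels that one policy can attain from all initial states. Models must be pooled geometrically, and their disagreement enters as a bonus.
- **The price of having no model.** For a fixed risk level in a finite Markov decision process (MDP), ignorance multiplies the risk parameter by at most $S(A-1)+1$. No smaller factor works when $S,A\ge2$. No barrier function or backup policy is supplied.
- **A nearly optimal risk-neutral filter.** Thresholding a tabular temporal-difference critic attains the factor $SA$, less than twice the optimal worst-case factor. The filter uses neither a model nor the risk parameter.

Section II states the problem. Section III proves the three results, Section IV gives two examples in closed form, and Section V concludes.

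## II. Problem Statement

Consider the system
$$x_{k+1}=f_\theta(x_k,u_k,\omega_k),$$
with states and inputs in Borel subsets $\mathbb X$ and $\mathbb U$ of Euclidean spaces and independent process noise $\omega_k$. The parameter $\theta\in\Theta$ is fixed and unknown. We write $P_\theta(dy|x,u)$ for the law of the next state. A policy $\pi$ is any measurable, possibly randomized rule that selects inputs from the observed history.

A known, bounded, measurable cost $c$ accumulates to
$$C_K=\sum_{k=0}^{K-1}c(x_k,u_k,x_{k+1}).$$
If $c$ indicates that the next state is unsafe, $C_K$ counts constraint violations, as in the experiments of [1]. For $\beta>0$, the risk operator is
$$\mathbb R_\beta[C]=\tfrac1\beta\log\mathbb E[e^{\beta C}].$$
Superscripts indicate the model, policy and initial state.

**Definition 1.** The *risk profile* of $\pi$ is
$$\rho_\pi(\theta)=\limsup_{K\to\infty}\frac1K\sup_{x}\mathbb R_\beta^{\theta,\pi,x}[C_K].$$
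A function $g:\Theta\to\mathbb R$ is *attainable* if one policy satisfies $\rho_\pi\le g$ on all of $\Theta$.

Persistent noise generally makes occasional violations unavoidable. We therefore replace the one-step invariance of [1] by a violation budget that must hold at all times.

**Definition 2.** A policy is *$(\xi,\beta)$-safe* if, for some constant $\Gamma$ and all $\theta$, $x$ and $L\ge0$,
$$\mathbb P^{\theta,\pi,x}(C_K>\xi K+L\text{ for some }K)\le\Gamma e^{-\beta L}.$$

**Assumption 1.** $\Theta$ is a compact metric space, and one of the following holds.

- (a) $\Theta$ is finite.
- (b) $\mathbb X$ and $\mathbb U$ are finite, and $\theta\mapsto P_\theta$ is continuous.
- (c) $\mathbb X=\mathbb R^d$ and $P_\theta=\mathcal N(f_\theta(x,u),\Sigma)$ with $\Sigma\succ0$. For some measurable $f_0$, the functions $f_\theta-f_0$ are bounded and depend continuously on $\theta$ in the supremum norm.

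Neither identifiability nor ergodicity is required. The worst initial state is a natural criterion for systems that can recover from violations, but it is pessimistic when there are traps. Proposition 1 treats a given initial state in finite systems with traps.

## III. Risk-Sensitive Inhibitory Control of Unknown Systems

Section III-A characterizes the attainable risk levels. Section III-B applies the characterization to a completely unknown finite MDP, and Section III-C gives a simple filter that comes close to the resulting limit.

### A. Risk Levels as Conditions on Pooled Models

Let $m(dy|x,u)$ be the average of the kernels in case (a), the uniform distribution in case (b), and $\mathcal N(f_0(x,u),2\Sigma)$ in case (c). Let $p_\theta$ be the density of $P_\theta$ with respect to $m$. For a probability measure $q$ on $\Theta$, define the *geometric pool*
$$p_q=\exp\int\log p_\theta\,dq(\theta).$$
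This is the logarithmic opinion pool [16] without normalization. Its mass is at most one by Jensen's inequality. Writing $\mathbb E^{m,\pi,x}$ for expectation when states are drawn from $m$, put
$$Z_K(q,\pi,x)=\mathbb E^{m,\pi,x}\Big[e^{\beta C_K}\prod_{k<K}p_q(x_{k+1}|x_k,u_k)\Big],$$
$$\lambda_\beta(q)=\lim_{K\to\infty}\frac1{\beta K}\log\inf_\pi\sup_xZ_K(q,\pi,x).\tag{1}$$
Concatenating policies shows that the logarithm is subadditive in $K$. Hence the limit exists in $[-\infty,\infty)$ and equals the infimum over $K$.

Problem (1) involves no learning, since its kernel is known. For a point mass at $\theta$, it is the usual risk-sensitive control problem, and we write $\lambda_\beta(\theta)$.

**Theorem 1.** Under Assumption 1, a continuous function $g$ is attainable if and only if
$$\lambda_\beta(q)\le\int g\,dq\quad\text{for every probability measure }q\text{ on }\Theta.\tag{2}$$
In that case, one policy satisfies $\mathbb R_\beta^{\theta,\pi,x}[C_K]\le Kg(\theta)+o(K)$ uniformly in $\theta$ and $x$.

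*Discussion.* In case (c), completing the square shows that the pooled kernel is $e^{-I_q}\mathcal N(\bar f_q,\Sigma)$, where
$$\bar f_q=\int f_\theta\,dq,\qquad I_q=\frac12\int\|\Sigma^{-1/2}(f_\theta-\bar f_q)\|^2dq.$$
Thus (1) is the risk-sensitive problem for the mean dynamics with cost $c-I_q/\beta$. The operator of [1] uses the arithmetic mixture of the kernels, in which disagreement acts as additional noise. In the exact condition it lowers the cost, because a transition on which the models disagree cannot be likely under all of them. The difficulty of learning appears instead in the requirement that (2) hold for every $q$.

*Proof.* Necessity will follow from Hölder's inequality. Sufficiency follows the pattern of Blackwell approachability [17] implemented by online learning [18]. Related ideas for Markov and mean-payoff games appear in [19], [20]. Here the vector payoff consists of log-likelihoods.

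**Lemma 1.** For all $q,\pi,x,K$,
$$\tfrac1\beta\log Z_K(q,\pi,x)\le\int\mathbb R_\beta^{\theta,\pi,x}[C_K]\,dq(\theta).$$

*Proof.* Let $W_\theta=e^{\beta C_K}\prod_{k<K}p_\theta(x_{k+1}|x_k,u_k)$ and $w_\theta=\mathbb E^{m,\pi,x}[W_\theta]=\mathbb E^{\theta,\pi,x}[e^{\beta C_K}]$. Jensen's inequality gives
$$\exp\int\log(W_\theta/w_\theta)\,dq\le\int W_\theta/w_\theta\,dq.$$
Take expectations under $m$. The right side has mean one. ∎

Log-likelihoods may be unbounded, so we truncate them. For $\tau\in(0,1)$, let $p_q^\tau$ be the pool of the functions $\max\{p_\theta,\tau\}$.

**Lemma 2.** The densities $p_\theta$ can be chosen uniformly bounded and continuous in $\theta$ for the supremum norm. For each $q$, $p_q^\tau\to p_q$ uniformly as $\tau\to0$.

*Proof.* In case (a), take $p_\theta\le|\Theta|$. Wherever $p_q^\tau\ne p_q$, both are at most $|\Theta|\tau^{q_{\min}}$, where $q_{\min}$ is the smallest positive weight.

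In case (b), apply monotone convergence at each of the finitely many transitions.

In case (c), put $z=\Sigma^{-1/2}(y-f_0)$ and $\Delta=\Sigma^{-1/2}(f_\theta-f_0)$. Then
$$p_\theta=2^{d/2}\exp\big(\|\Delta\|^2/2-\|z-2\Delta\|^2/4\big).$$
Since $\Delta$ is bounded, this is bounded and uniformly Lipschitz in $\Delta$. Uniformly in $\theta$, it tends to zero as $\|z\|\to\infty$ and is bounded away from zero for bounded $z$. Both claims follow. ∎

**Lemma 3.** If $g$ is continuous and satisfies (2), then for every $\varepsilon>0$ there are a policy $\pi$ and a constant $\Gamma_\varepsilon\ge0$ such that
$$\mathbb R_\beta^{\theta,\pi,x}[C_K]\le K(g(\theta)+3\varepsilon)+\Gamma_\varepsilon\quad\text{for all }\theta,x,K.$$

*Proof.* Define the following functions of a transition:
$$\ell_\theta=\beta c+\log\max\{p_\theta,\tau\}-\beta g(\theta),\qquad\ell_q=\int\ell_\theta\,dq.$$
Fix $q$. By (1), (2) and Lemma 2, there are $n$, $\pi$ and $\tau$ with
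$$\sup_x\mathbb E^{m,\pi,x}\exp\sum_{k<n}\ell_q(x_k,u_k,x_{k+1})<e^{\beta n\varepsilon}.\tag{3}$$

For fixed $\tau$, the functions $\theta\mapsto\ell_\theta(x,u,y)$ are uniformly bounded and equicontinuous. Hence $q\mapsto\ell_q$ is continuous from the weak topology to the supremum norm, and (3) persists on a neighborhood of $q$. Finitely many such neighborhoods cover the compact space of probability measures on $\Theta$.

Inequality (3) also persists when $\tau$ is decreased, and when $n$ is replaced by a multiple and $\pi$ is repeated. We can therefore fix a common $n$ and $\tau$ and a finite-valued Borel map $q\mapsto\pi_q$ such that (3) holds for every $q$ with $\pi=\pi_q$.

Let $B>0$ bound all $|\ell_\theta|$. Choose a set $\Theta_0$ of $N$ models such that every $\ell_\theta$ is uniformly within $\beta\varepsilon$ of some $\ell_{\theta'}$ with $\theta'\in\Theta_0$. Divide time into blocks of length $n$, and let $L_j(\theta)$ be the sum of $\ell_\theta$ over block $j$. During that block, apply $\pi_{q_j}$ from the current state, where $q_j$ is the distribution on $\Theta_0$ given by
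$$q_j(\theta)\propto\exp\Big(\eta\sum_{i<j}L_i(\theta)\Big),\qquad\eta=\frac{2\beta\varepsilon}{nB^2}.$$

The exponential-weights argument [21] gives, on every trajectory and for every $\theta'\in\Theta_0$,
$$\sum_{j<J}L_j(\theta')-\frac{\log N}\eta\le\frac1\eta\sum_{j<J}\log\int e^{\eta L_j}dq_j\le\sum_{j<J}\int L_j\,dq_j+Jn\beta\varepsilon.$$
The first inequality holds because the normalizing constants telescope. The second is Hoeffding's lemma with $|L_j|\le nB$. Taking $J=\lfloor K/n\rfloor$, we obtain for every $\theta\in\Theta$
$$\sum_{k<K}\ell_\theta\le2\beta\varepsilon K+nB+\frac{\log N}\eta+\sum_{j<J}\int L_j\,dq_j.$$
By (3) and successive conditioning, the exponential of the last sum has mean at most $e^{\beta\varepsilon K}$ under $m$. Moreover,
$$\mathbb E^{\theta,\pi,x}e^{\beta(C_K-Kg(\theta))}\le\mathbb E^{m,\pi,x}\exp\sum_{k<K}\ell_\theta.$$
The claim follows with $\Gamma_\varepsilon=(nB+\eta^{-1}\log N)/\beta$. ∎

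*Proof of Theorem 1.* By Lemma 1,
$$\lambda_\beta(q)\le\int\frac1K\sup_x\mathbb R_\beta^{\theta,\pi,x}[C_K]\,dq$$
for all $\pi$ and $K$. The integrand is uniformly bounded, and it is continuous in $\theta$ by Lemma 2. The reverse Fatou lemma gives
$$\lambda_\beta(q)\le\int\rho_\pi\,dq,\tag{4}$$
which proves necessity.

For sufficiency, run the policies of Lemma 3 for $\varepsilon=1,1/2,1/3,\dots$ in succession. Start the $j$th afresh from the current state and run it for $K_j\ge1+j(\Gamma_{1/j}+\Gamma_{1/(j+1)})$ steps. The risk bounds add, because they hold from every state. At $t$ steps into phase $j+1$, the excess over $Kg(\theta)$ is at most
$$\sum_{i\le j}\frac{4K_i}i+\frac{3t}{j+1}=o(K).\qquad∎$$

The theorem determines the optimal value when the model is drawn once from a prior, as well as the limit of safety.

**Corollary 1.** Under Assumption 1, let $\rho^*(\beta)=\sup_q\lambda_\beta(q)$.

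1. The minimum of $\sup_\theta\rho_\pi(\theta)$ over policies is $\rho^*(\beta)$.
2. Let $\theta$ be drawn once from a distribution $\mathcal F$ with support $\Theta$, and take the risk jointly over $\theta$ and the trajectory. Then
$$\min_\pi\limsup_{K\to\infty}\frac1K\sup_x\mathbb R_\beta^{\mathcal F,\pi,x}[C_K]=\rho^*(\beta).$$
3. A $(\xi,\beta)$-safe policy exists if $\rho^*(\beta)<\xi$, and none exists if $\rho^*(\beta)>\xi$.

*Proof.* Part 1 and the upper bound in part 2 are Theorem 1 with constant $g$.

For the lower bound, we show that for every $\theta$ and $\varepsilon>0$, all $\theta'$ near $\theta$ satisfy
$$\mathbb R_\beta^{\theta',\pi,x}[C_K]\ge\mathbb R_\beta^{\theta,\pi,x}[C_K]-\varepsilon K\quad\text{for all }\pi,x,K.\tag{5}$$
In cases (a) and (b), nearby models satisfy $P_{\theta'}\ge e^{-\beta\varepsilon}P_\theta$. In case (c), shift $c$ to be nonnegative and put $\zeta=\sup\|\Sigma^{-1/2}(f_\theta-f_{\theta'})\|$. The $s$th moment of the likelihood ratio over $K$ steps is at most $e^{Ks(s-1)\zeta^2/2}$ for $s>1$. Hölder's inequality with $s=1/(1-t)$, $t\in(0,1)$, gives
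$$\mathbb E^\theta e^{\beta C_K}\le e^{(1-t)\beta K\sup c}\,\big(\mathbb E^{\theta'}e^{\beta C_K}\big)^t\,e^{Kt\zeta^2/(2(1-t))}.$$
Taking $t$ near one and then $\zeta$ small proves (5). Every neighborhood has positive prior mass, so the Bayesian rate of $\pi$ is at least $\rho_\pi(\theta)$ for each $\theta$. Part 1 now gives the lower bound.

For part 3, suppose $\rho^*<\xi$. The policy of Theorem 1 has
$$\mathbb P(C_K>\xi K+L)\le e^{-\beta L}e^{-\beta(\xi-\rho^*)K+o(K)},$$
which is summable over $K$. Conversely, put $\bar c=\sup|c-\xi|$. Integrating the tail bound of Definition 2 up to $\bar cK$ gives $\mathbb E e^{\beta(C_K-\xi K)}\le1+\Gamma\beta\bar cK$. A safe policy therefore has $\rho_\pi\le\xi$. ∎

*Remark 1.* By part 1, $\rho^*$ is nondecreasing in $\beta$. The filter of [1] breaks down when its risk parameter is too large. Once $\rho^*(\beta)$ exceeds $\xi$, every controller fails Definition 2, however it learns.

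For a given initial state, the condition only has to hold on a suitable invariant set.

**Proposition 1.** In case (b), suppose that all models have the same set of possible transitions, and let $g$ be continuous. Then $g$ is attainable from a given $x_0$, with the supremum in Definition 1 omitted, if and only if $x_0$ belongs to a set $\mathbb V$ such that:

- every state of $\mathbb V$ has an input whose possible successors all lie in $\mathbb V$;
- condition (2) holds for the system restricted to $\mathbb V$ and to such inputs.

*Proof.* Theorem 1 applies to a restricted system if each excluded input is treated as a copy of an admitted one. This proves sufficiency.

Conversely, let $\mathbb V$ be the set of all states from which $g$ is attainable. Take a policy that attains $g$ and a finite history that can occur under it. That history has positive probability in every model, so the continuation of the policy attains $g$ from its last state. The policy therefore uses only inputs that keep the state in $\mathbb V$. Combine these policies for the finitely many initial states in $\mathbb V$ and apply Theorem 1. ∎

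### B. Safe Backup Policies without a Model

Now let the system have $S$ states and $A$ inputs, with nothing known about its kernel $P$. We identify $\theta$ with $P$. The next theorem expresses the price of this ignorance in units of risk aversion.

**Theorem 2.** Let $D=S(A-1)+1$ and $\beta>0$.

1. For every cost and every level $\xi$, one policy satisfies $\rho_\pi(P)\le\xi$ for all kernels with $\lambda_{D\beta}(P)\le\xi$.
2. Let $S,A\ge2$ and $0<\kappa<D$. There are a cost, a level $\xi$, a constant $\gamma>0$ and $D$ kernels with $\lambda_{\kappa\beta}(P)\le\xi$ such that, for all $\pi,x,K$, one of these kernels has
$$\mathbb R_\beta^{P,\pi,x}[C_K]\ge K\xi+\gamma\lfloor K/S\rfloor.$$

*Discussion.* The models in part 1 need not share a safe policy or a value function, and any of the $A^S$ stationary policies may be the right one. The factor nevertheless depends only on the dimension of the space of stationary flows. It does not depend on mixing times or small transition probabilities. The common level $\xi$ is essential, as Section IV shows.

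*Proof.* We use the spectral description of risk-sensitive control, which goes back to [5]. For a nonnegative array $M(y|x,u)$ and a map $\sigma:\mathbb X\to\mathbb U$, let $M_\sigma$ be the matrix $M(y|x,\sigma(x))$. Write $\operatorname{spr}$ for the spectral radius and $P_q=\exp\int\log P\,dq$ for the pooled kernel.

**Lemma 4.** Let $M=e^{\beta c}P_q$ entrywise and $r=\min_\sigma\operatorname{spr}(M_\sigma)$. Then $r=e^{\beta\lambda_\beta(q)}$, and some nonzero $v\ge0$ satisfies $\min_u(Mv)(x,u)=rv(x)$ for all $x$.

*Proof.* For a positive array, Brouwer's theorem on the simplex gives a positive eigenvector of $v\mapsto\min_uMv$. By the Perron–Frobenius theorem, its eigenvalue equals $\operatorname{spr}(M_\sigma)$ for a minimizing $\sigma$ and is at most that of any other $\sigma$. For general $M$, add $\varepsilon$ to all entries and take a limit of eigenvectors in the simplex.

Induction gives $Z_K(q,\pi,x)\ge r^Kv(x)$ for every policy. A minimizing stationary policy has growth rate $r$ by Gelfand's formula. ∎

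We also use the Minkowski–Radon theorem [22]: if a convex body of dimension $k\ge1$ has centroid $\mu^\circ$ and contains $\mu$, then it contains $\mu^\circ+(\mu^\circ-\mu)/k$. For a body in the nonnegative orthant, this implies
$$\mu\le(k+1)\mu^\circ\quad\text{coordinatewise},\tag{6}$$
which also holds for $k=0$. Dominating all occupation measures by a single one is the idea behind coverability [23].

*Proof of Theorem 2, part 1.* The set $\Theta=\{P:\lambda_{D\beta}(P)\le\xi\}$ is compact by Lemma 4, and we may assume it is nonempty. By Theorem 1, it suffices to exclude $\lambda_\beta(q)>\xi$.

Suppose this holds for some $q$, and take $M,r,v$ from Lemma 4. For $v(x)>0$, define
$$T(y|x,u)=\frac{M(y|x,u)v(y)}{(Mv)(x,u)}.$$
The support of $v$ is closed under $T$ for all inputs. Let $\mathbb X'$ be a minimal nonempty subset with this property. On $\mathbb X'\times\mathbb U$, put
$$w=\beta\sum_yT\,(c-\xi),\qquad d_P=\sum_yT\log\frac TP\ge0,\qquad\bar d=\int d_P\,dq.$$
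The vector $\bar d$ is finite, since $T>0$ implies $P_q>0$. By the definition of $T$,
$$(w-\bar d)(x,u)\ge\log r-\beta\xi+\log v(x)-\sum_yT(y|x,u)\log v(y).\tag{7}$$

Call $\mu\ge0$ on $\mathbb X'\times\mathbb U$ a *flow* if
$$\sum_u\mu(y,u)=\sum_{x,u}\mu(x,u)T(y|x,u)\quad\text{for all }y\in\mathbb X'.$$
Summing (7) against a flow cancels the terms in $v$. Since $\log r>\beta\xi$, every nonzero flow satisfies
$$\langle\mu,w\rangle>\langle\mu,\bar d\rangle\ge0.\tag{8}$$

A linear dependence among the flow equations is a function $h$ with $h(x)=\sum_yT(y|x,u)h(y)$ for all $x,u$. Its set of maximizers is closed under $T$, so minimality of $\mathbb X'$ makes $h$ constant. The equations thus have rank $|\mathbb X'|-1$, and their solution space has dimension $|\mathbb X'|(A-1)+1\le D$.

By (8), the flows with $\langle\mu,w\rangle=1$ form a nonempty polytope of dimension at most $D-1$. Its centroid satisfies $\langle\mu^\circ,\bar d\rangle<1$. Hence some $P\in\Theta$ has finite $d_P$ and $\langle\mu^\circ,d_P\rangle<1$. By (6) and scaling,
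$$\langle\mu,Dw-d_P\rangle>0\quad\text{for every nonzero flow }\mu.\tag{9}$$

Let $M'=e^{D\beta c}P$ and fix any $\sigma$. A stationary distribution $\nu$ of $T_\sigma$ on $\mathbb X'$ defines a flow $\mu$ of mass one. Jensen's inequality on the paths of this stationary chain gives
$$\nu^{\top}(M'_\sigma)^K\mathbf 1\ge\exp\big(K(D\beta\xi+\langle\mu,Dw-d_P\rangle)\big).$$
By (9), $\operatorname{spr}(M'_\sigma)>e^{D\beta\xi}$ for every $\sigma$. Lemma 4 then contradicts $P\in\Theta$. ∎

*Proof of Theorem 2, part 2.* Number the states $1,\dots,S$ and take $\xi=0$. In each state $s<S$, one input advances to $s+1$ at cost zero. Call the remaining $D$ state-input pairs *trials*. A trial either fails, moving to state 1 at cost 1, or succeeds, moving to state 2 at cost $-R$. In model $i$, trial $i$ fails with probability $\varepsilon$, and all other trials fail surely.

Choose $e^{-D\beta}<\varepsilon<e^{-\kappa\beta}$, and then $R$ so large that
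$$\varepsilon e^{\kappa\beta}+e^{-\kappa\beta(R-1)}\le1.$$

Suppose trial $i$ lies in state $s_i$. Let $\sigma$ advance below $s_i$, use trial $i$ at $s_i$, and use any trial above $s_i$. Put $h(s)=\mathbf 1\{s>s_i\}$. Checking these three cases shows that, in model $i$ and with input $\sigma(x)$,
$$\mathbb R_{\kappa\beta}[c+h(x^+)]\le h(x)\quad\text{for every }x,\tag{10}$$
where $x^+$ is the next state. Hence $\lambda_{\kappa\beta}\le0$ in each model.

Under the uniform pool, every trial fails with weight $\varepsilon^{1/D}$ and succeeds with weight zero. Each trial therefore multiplies the weight of a path in $Z_K$ by $e^\beta\varepsilon^{1/D}=e^{\beta\gamma}$, where $\gamma>0$. Any $S$ consecutive steps contain a trial, so $Z_K\ge e^{\beta\gamma\lfloor K/S\rfloor}$. Lemma 1 gives the claim. Adding $R$ to both $c$ and $\xi$ makes the cost nonnegative. ∎

### C. Inhibitory Control with a Risk-Neutral Critic

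The policy behind Theorem 2 keeps weights on a net of models, which is computationally expensive. We now show that one table update per step suffices at a slightly larger factor.

Assumption 1 is not needed here. Let $\mathbb U$ have $A$ elements, and partition $\mathbb X$ into $S$ measurable cells. Write $s(x)$ for the cell of $x$, and put $s_k=s(x_k)$, $z_k=(s_k,u_k)$ and $c_k=c(x_k,u_k,x_{k+1})$. The critic below is undiscounted SARSA [24], and thresholding a safety critic is established practice [3]. What is new is the guarantee.

> **Algorithm 1: Inhibition with an online critic**
>
> Fix a level $\xi$, a threshold $b\ge0$ and a step size $\eta\in(0,1]$. Set $Q_0=0$ and apply the nominal input $u_0=u_0^*$. For $k=0,1,\dots$:
>
> 1. Observe $x_{k+1}$ and the nominal input $u^*_{k+1}$.
> 2. Apply an input $u_{k+1}$ closest to $u^*_{k+1}$ among those with
> $$Q_k(s_{k+1},u)\le\max\{b,\ \min_{u'}Q_k(s_{k+1},u')\}.\tag{11}$$
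> 3. Update the single entry
> $$Q_{k+1}(z_k)=(1-\eta)Q_k(z_k)+\eta\big(c_k-\xi+Q_k(z_{k+1})\big).\tag{12}$$

Constraint (11) is always feasible. To state the guarantee, call a pair of maps $\sigma$ and $h$ on cells, with values in $\mathbb U$ and $[0,H]$, an *$\alpha$-certificate of height $H$* if the true system satisfies
$$\mathbb R_\alpha\big[c(x,u,x^+)+h(s(x^+))\big]\le h(s(x))+\xi\tag{13}$$
for all $x$ with $u=\sigma(s(x))$. The algorithm is not given a certificate.

**Theorem 3.** Let $\bar c=\sup|c-\xi|$.

1. If an $SA\beta$-certificate of height $H$ exists, then for every nominal policy, initial state and $K$, Algorithm 1 satisfies
$$\mathbb R_\beta[C_K]\le K\xi+\eta\Big(\bar c+\frac1\beta\Big)K+\frac{SA(b+H+\bar c)}\eta+\frac1\beta\log\frac{2(S+1)}\eta.$$
2. If the nominal policy is the map $\sigma$ of an $\alpha$-certificate of height $H^*$ for some $\alpha>0$, then the probability of any override up to time $K$ is at most
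$$S\exp\big(\eta K-\alpha(b-H^*)/\eta\big).$$

*Discussion.* With $\eta=K^{-1/2}$ and all other quantities fixed, the excess risk is $O(\sqrt K)$. If also $b>H^*+1/\alpha$, the override probability in part 2 decays exponentially in $\sqrt K$. With a fixed $\eta$, the union bound in Corollary 1 gives $(\xi',\beta)$-safety on the true system for every $\xi'>\xi+\eta(\bar c+1/\beta)$. The algorithm does not use $\beta$, so these statements hold simultaneously for every $\beta$ that admits a certificate.

In a finite MDP with singleton cells, $\lambda_\alpha(P)<\xi$ yields an $\alpha$-certificate. Take an optimal $\sigma$ in Lemma 4, put $M=e^{\alpha(c-\xi)}P$, and set $h=\alpha^{-1}\log\sum_{j\ge0}M_\sigma^j\mathbf 1$. Conversely, (10) is a $\kappa\beta$-certificate. For $S,A\ge2$, no algorithm with sublinear excess can therefore replace $SA$ by a factor below $D$, and $SA/D<A/(A-1)\le2$.

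*Proof.* We first bound the cost by the entries of the table, as Koenig and Simmons did for deterministic search [25]. We then bound an exponential moment of the entries selected by $\sigma$. Define
$$G_K=\max\Big\{b,\ \max_{k\le K}\max_sQ_k(s,\sigma(s))\Big\}.$$

**Lemma 5.** On every trajectory,
$$C_K-K\xi\le\frac{SA}\eta(G_K+\bar c)+\eta\bar cK.$$

*Proof.* By (11), $Q_k(z_{k+1})\le G_k$. Induction in (12) shows that all entries of $Q_K$ are at most $G_K+\bar c$.

At step $k$, the sum of the entries changes by
$$\eta\big(c_k-\xi+Q_k(z_{k+1})-Q_k(z_k)\big).$$
The difference $Q_{k+1}(z_{k+1})-Q_k(z_{k+1})$ equals $\eta(c_k-\xi)$ if $z_{k+1}=z_k$, and zero otherwise. Summing over $k$ gives
$$C_K-K\xi\le\frac1\eta\sum_zQ_K(z)-Q_K(z_K)+\eta\bar cK.$$
Since $\eta\le1$, the entries on the right have nonnegative coefficients, whose sum is at most $SA/\eta$. ∎

**Lemma 6.** For an $\alpha$-certificate, put
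$$W_k(s)=\exp\Big(\frac\alpha\eta\big(Q_k(s,\sigma(s))-h(s)-b\big)\Big),\qquad Y_k=1+\sum_sW_k(s).$$
Then $(1+\eta)^{-k}Y_k$ is a supermartingale.

*Proof.* Condition on the history up to and including $u_k$, which determines $Q_k$. If $u_k\ne\sigma(s_k)$, then $Y_{k+1}=Y_k$.

Otherwise, only $W(s_k)$ changes. By (11) and $h\ge0$,
$$\exp\Big(\frac\alpha\eta\big(Q_k(z_{k+1})-h(s_{k+1})-b\big)\Big)\le\max\{1,W_k(s_{k+1})\}\le Y_k.\tag{14}$$
Substituting (12) gives
$$W_{k+1}(s_k)\le W_k(s_k)^{1-\eta}\,Y_k^\eta\,e^{\alpha(c_k-\xi+h(s_{k+1})-h(s_k))}.$$
By (13), the last factor has conditional mean at most one. The product of the other two is at most $(1-\eta)W_k(s_k)+\eta Y_k$. The conditional mean of $Y_{k+1}$ is thus at most $(1+\eta)Y_k$. ∎

*Proof of Theorem 3.* For part 1, take $\alpha=SA\beta$. We have $Y_0\le S+1$ and $e^{\alpha(G_K-b-H)/\eta}\le\sum_{k\le K}Y_k$. Lemma 6 gives
$$\mathbb E\,e^{\alpha(G_K-b-H)/\eta}\le\frac{2(S+1)}\eta e^{\eta K}.$$
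Multiply the inequality of Lemma 5 by $\beta$, exponentiate, and apply this bound.

For part 2, run the nominal policy unfiltered, with the same table updates. This run agrees with Algorithm 1 until the first override. The left side of (14) now equals $W_k(s_{k+1})$, so the proof of Lemma 6 applies to $Y'_k=\sum_sW_k(s)$. We have $Y'_0\le Se^{-\alpha b/\eta}$. An override at time $k+1$ requires $Q_k(s,\sigma(s))>b$ for some $s$, and hence $Y'_k>e^{-\alpha H^*/\eta}$. The maximal inequality for nonnegative supermartingales gives the bound. ∎

## IV. Examples

*An unknown control direction.* Let $\theta,u\in\{-1,1\}$. The next state is unsafe with probability $a<1/2$ if $u=\theta$, and with probability $1-a$ otherwise. The cost counts violations. If $q$ gives weight $t$ to the model matching the input, one step multiplies $Z_K$ by
$$\varphi(t)=a^t(1-a)^{1-t}e^\beta+(1-a)^ta^{1-t}.$$
Thus $e^{\beta\lambda_\beta(q)}=\min\{\varphi(t),\varphi(1-t)\}$. By symmetry and convexity of $\varphi$, the maximum occurs at $t=1$ or $t=1/2$, so
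$$\rho^*(\beta)=\frac1\beta\log\max\Big\{1-a+ae^\beta,\ \sqrt{a(1-a)}\,(1+e^\beta)\Big\}.$$
Learning is free in the long run exactly when $\beta\le\frac12\log\frac{1-a}a$. Beyond that point, trajectories that keep both models plausible determine the risk. For $a=0.01$, the threshold is about $2.30$, and the optimal rates are as follows.

| $\beta$ | Known model | Fixed unknown model | Model redrawn uniformly at each step |
|---|---|---|---|
| 1 | 0.017 | 0.017 | 0.620 |
| 2 | 0.031 | 0.031 | 0.717 |
| 3 | 0.058 | 0.247 | 0.785 |
| 5 | 0.181 | 0.540 | 0.863 |

*Why a fixed level is needed.* Take two states and two inputs, with transitions independent of the current state. Input 1 leads to state 1 at cost 0. Input 2 leads to state 1 at cost 1 or to state 2 at cost $-1$. The costly outcome is certain under $P_0$ and has probability $\varepsilon$ under $P_1$. For any $\kappa>0$, a small enough $\varepsilon$ gives $\lambda_{\kappa\beta}(P_1)<0=\lambda_{\kappa\beta}(P_0)$.

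Give $P_1$ a weight $t\in(0,1)$ so small that $\varepsilon^te^\beta>1$. Then $\lambda_\beta(q)=0$, and (4) gives
$$(1-t)\rho_\pi(P_0)+t\rho_\pi(P_1)\ge0.$$
A policy that is optimal under $P_0$ therefore has $\rho_\pi(P_1)\ge0$. Theorem 2 fails for every finite factor if $\xi$ is replaced by each model's own optimal level. This supports the separation of safety from optimality on which [1] is built.

## V. Conclusion

For bounded costs and the model classes of Assumption 1, geometric pools determine the long-run entropic risk that an adaptive controller can guarantee from every initial state. In finite MDPs, meeting a fixed level without a model multiplies the risk parameter by $S(A-1)+1$ in the worst case. An inhibitory filter with an ordinary risk-neutral critic comes within a factor of two of this limit. Unbounded costs, including the linear-quadratic case, remain open, as does an efficient filter with the exact factor.
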